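\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gn}{\mathfrak{G}_n}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{\bf The Statistical Price of a Concave Adversary:\\ A Contraction Principle for Nonconvex Stochastic Minimax Optimization}
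\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a concave adversary adds to the statistical cost of learning. The minimizing player chooses a predictor with $m$ outputs from a class of Gaussian complexity $\Gn$. The payoff is any bounded Lipschitz function of the prediction and the dual variable that is concave in the latter. Such payoffs need not converge uniformly over the dual domain. We prove that the primal function nevertheless converges uniformly, at the rate $\tO(\Gn+\sqrt{m/n})$ if the players are smoothly coupled and $\tO(\Gn+(m/n)^{1/3})$ in general. No learner can avoid the cube root. For every real-valued class, we characterize the optimal excess primal risk up to logarithmic factors in terms of the fat-shattering dimension. For generalized linear models, we obtain uniform convergence of primal stationarity that is free of both the primal and the dual dimension. The rates are $\kappa n^{-1/2}$, $n^{-1/4}$ and $n^{-1/6}$ in the smooth strongly concave, smooth concave and Lipschitz concave settings, and all three are optimal up to logarithmic factors. This answers a question of Zhang, Hu, Zhang and He.
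\end{abstract}

\section{Introduction}

We study stochastic minimax problems in which the minimizing player acts on each sample through a prediction:
\begin{equation}\label{eq:pop}
\min_{h\in\cH}\max_{y\in\cY}\ F(h,y)\triangleq\E_\xi\big[\ell(h(\xi),y;\xi)\big].
\end{equation}
Here $\cH$ is a class of maps into $\R^m$, the set $\cY\subseteq\R^{d'}$ is convex, $\xi$ has an unknown law $\mathcal D$, and $\ell$ is concave in $y$. When the class is parameterized as $\{h_x:x\in\cX\subseteq\R^d\}$, this is a nonconvex-concave (NC-C) problem in $(x,y)$, or a nonconvex-strongly-concave (NC-SC) one if $\ell$ is strongly concave. Examples include a generator trained against a kernel discriminator, a value function trained against a dual test function, and a classifier trained against a reweighting of groups. The output dimension $m$ is usually far smaller than $d$ and $d'$. For a generalized linear model it equals one.

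Given i.i.d.\ samples $S=(\xi_1,\dots,\xi_n)$, one solves the empirical problem
\begin{equation}\label{eq:emp}
\min_{h\in\cH}\max_{y\in\cY}\ F_S(h,y)\triangleq\frac1n\sum_{i=1}^n\ell(h(\xi_i),y;\xi_i).
\end{equation}
Write $\Phi=\max_yF(\cdot,y)$ and $\Phi_S=\max_yF_S(\cdot,y)$ for the two primal functions. \citet{source} proved that their stationarity measures are uniformly close, at the rates $\tO(\kappa\sqrt{d/n})$ for smooth NC-SC problems with condition number $\kappa$ and $\tO((d/n)^{1/4})$ for smooth NC-C problems. These bounds contain $d$ but not $d'$, and the authors asked whether $d$ can be removed too for structured models, as it can for generalized linear models in minimization. In minimization the basic tool is the contraction principle, which says that a Lipschitz loss does not increase the complexity of a class. This leads to a broader question:
\begin{center}
\emph{Does the primal function generalize as well as the predictor class does,\\ whatever the concave adversary?}
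\end{center}

Our central quantity is
\[
\cE_n\triangleq\E\sup_{h\in\cH}|\Phi_S(h)-\Phi(h)|.
\]
For the output $\hat h\in\cH$ of any algorithm,
\begin{equation}\label{eq:decomp}
\E\Phi(\hat h)-\inf_{\cH}\Phi\le\underbrace{\E\big[\Phi_S(\hat h)-\inf_{\cH}\Phi_S\big]}_{\text{optimization error}}+\underbrace{2\,\cE_n}_{\text{generalization error}}.
\end{equation}
The same quantity controls the generalization of stationarity in the NC-C setting (Section~\ref{sec:stat}).

The two obvious approaches to $\cE_n$ fall short. One cannot pass to a supremum over both $h$ and $y$, because $\sup_y|F_S(h,y)-F(h,y)|$ may stay constant when $d'\gg n$, even for one $h$ and a smooth loss \citep{sss,feldman}. One can instead use concentration of $\Phi_S(h)$ for each $h$ in a net. For linear predictors, a net of the parameters brings in $d$, while an $\epsilon$-net of the predictions has log-size about $\epsilon^{-2}$ and yields only $n^{-1/4}$ for values and $n^{-1/8}$ for stationarity. Classical chaining would repair this loss for a sample mean. But $\Phi_S$ is not a sample mean, and a small change in $h$ can move its maximizer across the whole dual domain.

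\subsection{Contributions}

The answer is yes for smooth coupling and no in general, and we find the exact price (see Table~\ref{tab}).
\begin{itemize}
\item \textbf{A minimax contraction principle.} If $\nabla_y\ell$ is Lipschitz in the prediction, then $\cE_n=\tO(\Gn+\sqrt{m/n})$. Without this assumption, $\cE_n=\tO(\Gn+(m/n)^{1/3})$. The cost of the adversary is additive, and the bound on it depends neither on $\cH$ nor on $d'$.
\item \textbf{The optimal rate for every real-valued class.} We give matching upper and lower bounds, up to logarithmic factors, on the excess primal risk against Lipschitz concave adversaries. The lower bound covers all learners, and solving \eqref{eq:emp} attains the upper bound. If the fat-shattering dimension grows like $\gamma^{-p}$, the adversary changes the exponent of the rate exactly when $1<p<3$.
\item \textbf{Dimension-free stationarity.} For linear predictors, $d$ can be replaced by $m$ in both uniform convergence theorems of \citet{source}, which are the case $h_x(\xi)=x$. We also treat nonsmooth coupling, and show that all three rates are optimal for $m=1$.
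\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|c}
\hline\hline
\textbf{Setting} & \textbf{Values, any class} & \textbf{Stationarity, linear predictors} & \textbf{Previously}\\
\hline
NC-SC, smooth & $\Gn+\sqrt{m/n}$ (Thm.~\ref{thm:smooth}) & $\kappa\sqrt{m/n}$ (Thm.~\ref{thm:ncsc}) & $\kappa\sqrt{d/n}$\\
NC-C, smooth & $\Gn+\sqrt{m/n}$ (Thm.~\ref{thm:smooth}) & $(m/n)^{1/4}$ (Thm.~\ref{thm:ncc}) & $(d/n)^{1/4}$\\
NC-C, Lipschitz & $\Gn+(m/n)^{1/3}$ (Thm.~\ref{thm:lip}) & $(m/n)^{1/6}$ (Thm.~\ref{thm:ncc}) & --\\
\hline\hline
\end{tabular}
\caption{Uniform convergence rates, without logarithmic factors and smoothness constants. The last column gives the stationarity rates of \citet{source}. Lower bounds are in Section~\ref{sec:lower}.}
\label{tab}
\end{table}

\subsection{Literature Review}

\paragraph{Generalization in Minimax Optimization}
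The closest work is \citet{source}. \citet{zhu} localized its NC-SC bound, and removed $d$ from the bound under a Polyak--{\L}ojasiewicz condition once $n$ exceeds a multiple of $d$. Stability gives dimension-free guarantees for particular algorithms \citep{farnia,lei,ozdaglar,zeng}, whereas ours hold for every algorithm. Recent lower bounds for stochastic NC-C and NC-SC problems \citep{wu,zwy} count first-order oracle calls on unstructured instances, so they address a different question.

\paragraph{Uniform Convergence}
For minimization, the contraction principle and the role of the fat-shattering dimension are classical \citep{lt,alon,bm}. Dimension-free uniform convergence of gradients and subgradients for generalized linear models is due to \citet{fss} and \citet{dd}. \citet{maurer} proved a chain rule for composite classes, which needs the outer class to have small complexity. Our outer class does not. \citet{mp} extended Gaussian complexity bounds to nonlinear statistics with small mixed second differences, and applied them to ridge regression with constants that diverge as the regularization vanishes. Their condition can fail for $\Phi_S$, since one sample may move the maximizer by a constant. Theorem~\ref{thm:lowerlin} shows that, for Lipschitz concave payoffs, no bound of order $\Gn+n^{-1/2}$ is true.

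\paragraph{Techniques}
Our lower bounds use the random penalties on disjoint caps introduced by \citet{feldman}. \citet{cly} analyzed a single convex problem through tangent planes and their nonnegative remainders, and Lemma~\ref{lem:tangent} adapts that idea. We also borrow covering by perceptron updates \citep{tzhang}, offset processes \citep{lrs}, and the control variate of SVRG \citep{svrg}. The new step is to chain one-sided certificates for the inner maximum over many scales.

\section{Problem Setting}

\paragraph{Notations}
The Euclidean norm is $\|\cdot\|$, the unit ball of $\R^k$ is $\B^k$, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\tO$ hides powers of $\log n$. We take $n\ge3$ and make the usual measurability conventions. Passing to its affine hull, we may assume that $\cY$ has nonempty interior.

\begin{definition}[Gaussian Complexity]
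With $g_1,\dots,g_n$ independent standard Gaussian vectors in $\R^m$, let
$\Gn\triangleq\frac1n\E\sup_{h\in\cH}\sum_{i=1}^n\ip{g_i}{h(\xi_i)}$.
\end{definition}

\begin{assumption}[Main Settings]\label{as:main}
Every $h\in\cH$ takes values in $\B^m$, and $\cY\subseteq\B^{d'}$ is compact and convex. For each $\xi$, the function $\ell(\cdot,\cdot;\xi):\B^m\times\cY\to[-1,1]$ is $1$-Lipschitz in the prediction $u$, and concave and $1$-Lipschitz in $y$.
\end{assumption}

Other radii and Lipschitz constants reduce to these by rescaling.

\begin{assumption}[Smooth Coupling]\label{as:smooth}
The loss is continuously differentiable in $y$, and for some $L\ge1$,
$\|\nabla_y\ell(u,y;\xi)-\nabla_y\ell(u',y;\xi)\|\le L\|u-u'\|$ for all $u,u',y,\xi$.
\end{assumption}

By \emph{linear predictors} we mean $h_x(\xi)=A(\xi)x$, where $A(\xi)\in\R^{m\times d}$ has operator norm at most $1$ and $x$ ranges over a compact convex set $\cX\subseteq\B^d$. For these,
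\begin{equation}\label{eq:linear}
\Gn\le\frac1n\E\Big\|\sum_{i=1}^nA(\xi_i)^\top g_i\Big\|\le\sqrt{m/n},
\end{equation}
and the same holds conditionally on the sample. The case $m=1$ is a generalized linear model, and $A(\xi)=I_d$ is a general minimax problem.

\paragraph{Performance Measurement}
Besides $\cE_n$, we use the stationarity measures of \citet{source}. For a class parameterized by a compact convex set $\cX$, write $f(x,y;\xi)=\ell(h_x(\xi),y;\xi)$ and $\Phi(x)=\Phi(h_x)$. In the smooth NC-SC setting we compare $\nabla\Phi_S$ with $\nabla\Phi$. In the NC-C setting we assume that $f$ is continuous and $\rho$-weakly convex in $x$, meaning that $f+\frac\rho2\|x\|^2$ is convex in $x$. The primal functions inherit this property, and we compare the gradients of their Moreau envelopes.

\begin{definition}[Moreau Envelope]
For $\lambda=1/(2\rho)$, let $\Phi^\lambda(x)\triangleq\min_{x'\in\cX}\{\Phi(x')+\rho\|x'-x\|^2\}$. If $\hat x$ is the minimizer, then $\nabla\Phi^\lambda(x)=2\rho(x-\hat x)$.
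\end{definition}

\section{Uniform Convergence and Generalization}

\subsection{The Minimax Contraction Principle}

Both theorems of this subsection are proved in Appendix~\ref{app:main}.

\begin{theorem}[Contraction, Smooth Coupling]\label{thm:smooth}
Under Assumptions~\ref{as:main} and~\ref{as:smooth},
\[
\cE_n\le CL\Big(\Gn+\sqrt{\frac mn}\Big)\log^{3/2}n.
\]
\end{theorem}

For $m=1$ and constant $L$, this is the classical bound for minimization up to logarithms. The term $\Gn$ is needed for every class: the loss $\ell=bu$, with an independent random sign $b$, makes $\cE_n$ at least the Rademacher complexity of $\cH$.

\begin{theorem}[Contraction, Lipschitz Coupling]\label{thm:lip}
Under Assumption~\ref{as:main} alone,
\[
\cE_n\le C\Big(\Gn+\Big(\frac mn\Big)^{1/3}\Big)\log^{4/3}n.
\]
\end{theorem}

Replacing one sample changes $\sup_h|\Phi_S(h)-\Phi(h)|$ by at most $2/n$. By McDiarmid's inequality, both bounds therefore hold with probability $1-\delta$ after adding $\sqrt{2\log(1/\delta)/n}$.

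\paragraph{Proof Sketch}
The two proofs differ only in the last step.

\noindent\textbf{Step 1}: Pool $S$ with a ghost sample. Since the primal function is convex in the underlying measure, it suffices to bound how far the primal value on a random half can \emph{exceed} the pooled value.

\noindent\textbf{Step 2}: An $\eta$-certificate for $(h,y)$ is a vector that dominates the loss of $(h,y)$ at every pooled point, and whose mean exceeds the pooled primal value by at most $\eta$. Suppose $y$ is the best response on the random half. Then two certificates for $(h,y)$ are close in $L_1$ on that half, because both lie above the same loss vector and have little room to spare. This allows us to chain certificates. If those of accuracy $\eta$ fall into $e^{E(\eta)}$ classes of small Gaussian width, scale $\eta$ contributes about $\sqrt{\eta E(\eta)/n}$.

\noindent\textbf{Step 3}: A perceptron finds a dual point that dominates $y$ at every sample, up to $\eta$, after $O(\eta^{-2})$ updates. It reads $h$ only at the updated samples, so $E(\eta)=\tO(m/\eta^2)$ however large $\cH$ is. With smooth coupling, a coarse approximation of $h$ serves as a control variate, and $O(L/\eta)$ steps suffice.\qed

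\subsection{Dimension-Free Convergence of Stationarity}\label{sec:stat}

The next two theorems are proved in Appendix~\ref{app:stat}.

\begin{theorem}[Uniform Convergence, NC-C]\label{thm:ncc}
Let Assumption~\ref{as:main} hold and let $f$ be $\rho$-weakly convex in $x$. Then
\[
\E\sup_{x\in\cX}\|\nabla\Phi_S^\lambda(x)-\nabla\Phi^\lambda(x)\|\le\sqrt{8\rho\,\cE_n}.
\]
For linear predictors the right side is $\tO(\sqrt\rho\,(m/n)^{1/6})$. If Assumption~\ref{as:smooth} also holds, it is $\tO(\sqrt{\rho L}\,(m/n)^{1/4})$.
\end{theorem}

The passage from values to envelope gradients is standard \citep{dd}, so the content lies in the bounds on $\cE_n$. These involve the complexity of the predictions but not of their Jacobians. Any norm-based complexity bound for a smooth neural network can thus be inserted directly.

\begin{theorem}[Uniform Convergence, NC-SC]\label{thm:ncsc}
Consider linear predictors under Assumption~\ref{as:main}. Suppose that $\nabla_u\ell$ and $\nabla_y\ell$ are $L$-Lipschitz in each of $u$ and $y$, where $L\ge1$, and that $\ell$ is $\mu$-strongly concave in $y$. With $\kappa=L/\mu$,
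\[
\E\sup_{x\in\cX}\|\nabla\Phi_S(x)-\nabla\Phi(x)\|\le CL\kappa\sqrt{\frac mn}\,\log^{3/2}n.
\]
\end{theorem}

Hence, for a smooth generalized linear model of any dimensions, $\tO(\kappa^2\epsilon^{-2})$ samples in the NC-SC setting and $\tO(\epsilon^{-4})$ samples in the NC-C setting give generalization error $\epsilon$ for every algorithm.

\paragraph{Proof Sketch}
\textbf{Step 1}: As in \citet{source}, the error reduces to deviations of the sample gradients at a reference best response, with a factor $\kappa$ on the dual gradient.

\noindent\textbf{Step 2}: The best response is only $\kappa$-Lipschitz in $x$, so chaining through it would lose a second factor $\kappa$. We cover the dual gradients instead. By co-coercivity, the dual points built for Theorem~\ref{thm:smooth} give a cover whose radius and size do not involve $\kappa$.\qed

\section{Lower Bounds and Optimal Rates}\label{sec:lower}

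\subsection{The Optimal Rate for Every Class}

Let $m=1$ and $\cH\subseteq[-1,1]^{\mathcal A}$. A sample is a pair $\xi=(a,b)$, the predictor reads only the input $a\in\mathcal A$, and the side information $b$ is arbitrary.

\begin{definition}[Fat-Shattering Dimension]
Inputs $a_1,\dots,a_k$ are $\gamma$-shattered if there are $s_1,\dots,s_k\in\R$ such that, for every $\theta\in\{\pm1\}^k$, some $h\in\cH$ satisfies $\theta_j(h(a_j)-s_j)\ge\gamma$ for all $j$. The supremum of such $k$ is $\fat_\gamma$.
\end{definition}

Let $\mathcal U_n$ be the supremum of $\cE_n$ over all $\mathcal D$ and all $(\cY,\ell)$ satisfying Assumption~\ref{as:main}. The optimal excess primal risk is
\[
\mathcal M_n\triangleq\sup_{\cY,\ell}\ \inf_{\hat h}\ \sup_{\mathcal D}\Big(\E\Phi(\hat h)-\inf_{\cH}\Phi\Big).
\]
The learner $\hat h$ knows $(\cY,\ell)$, may be randomized, and may output any function from $\mathcal A$ to $[-1,1]$. Define
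\[
V(\gamma)\triangleq\underbrace{\gamma^2\fat_\gamma}_{\text{prediction}}+\underbrace{\min\{\gamma\,\fat_\gamma,\ 1/\gamma\}}_{\text{adversary}},\qquad
r_n\triangleq\frac1{\sqrt n}+\sup_{0<\gamma\le1}\min\bigg\{\gamma,\sqrt{\frac{V(\gamma)}n}\bigg\}.
\]

\begin{theorem}[Characterization]\label{thm:char}
Let $\cH$ have at least two elements, and let $\gamma_0\in(0,1]$ satisfy $\fat_{\gamma_0}\ge1$. Then
\[
c\,\gamma_0\,r_n\le\mathcal M_n\le2\,\mathcal U_n\le C\,r_n\log^{5/2}n.
\]
\end{theorem}

The proof is in Appendix~\ref{app:char}. By \eqref{eq:decomp}, the empirical minimax solution is optimal up to logarithmic factors for every class.

\paragraph{Proof Sketch}
\textbf{Step 1}: For the upper bound, we use at each scale the cheaper of two certificates, the perceptron and tangent planes at a net of $\cH$. This produces the minimum in $V$.

\noindent\textbf{Step 2}: For the lower bound, the sign pattern of $h$ on $k\le\gamma^{-2}$ shattered inputs steers the adversary to the matching vertex of a cube. At each of $e^{\Omega(k)}$ vertices, the adversary pays a penalty with probability about $\gamma$. One hidden vertex is penalized slightly more often, by $\delta$. The learner must find it, which takes about $\gamma k/\delta^2$ samples.\qed

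\subsection{Lower Bounds for Linear Predictors}

The following theorem is proved in Appendix~\ref{app:lowerlin}. Each part asserts that, for suitable $\cX$, $\cY$ and $\ell$ satisfying Assumption~\ref{as:main}, every procedure incurs the stated error under some distribution.

\begin{theorem}[Lower Bounds, Linear Predictors]\label{thm:lowerlin}
Let $n\ge\max\{m,125\}$.
\begin{enumerate}
\item[(a)] Every learner has expected excess primal risk at least $c(m/n)^{1/3}$, although $\Gn\le\sqrt{m/n}$.
\item[(b)] Let $m=L=\rho=1$. Every estimator of the gradient field has expected error, in the supremum norm over $\cX$, at least
\begin{itemize}
\item $c\min\{1,\kappa n^{-1/2}\}$ for $\nabla\Phi$ in the setting of Theorem~\ref{thm:ncsc}, for any $\kappa\ge4$;
\item $cn^{-1/4}$ for $\nabla\Phi^\lambda$ in the setting of Theorem~\ref{thm:ncc} with Assumption~\ref{as:smooth};
\item $cn^{-1/6}$ for $\nabla\Phi^\lambda$ in the setting of Theorem~\ref{thm:ncc} without Assumption~\ref{as:smooth}.
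\end{itemize}
\end{enumerate}
\end{theorem}

Part (b) applies in particular to the gradient field of the empirical problem.

\subsection{Comparing Minimization, Smooth and Lipschitz Minimax Problems}

Suppose $\fat_\gamma\asymp\gamma^{-p}$ for small $\gamma$. Lipschitz functions on $[0,1]^p$ are an example, and linear predictors on a Hilbert ball have $p=2$. Up to logarithms, the optimal rate for minimization is $n^{-1/\max\{2,p\}}$. By Theorem~\ref{thm:smooth}, this rate persists against every smoothly coupled concave adversary. Against Lipschitz concave adversaries, Theorem~\ref{thm:char} gives four regimes:
\[
r_n\asymp
\begin{cases}
n^{-1/2}, & p\le1,\\
n^{-1/(p+1)}, & 1\le p\le2,\\
n^{-1/3}, & 2\le p\le3,\\
n^{-1/p}, & p\ge3.
\end{cases}
\]
The threshold for the parametric rate drops from $p=2$ to $p=1$. The plateau arises because a concave adversary has only $\exp(\tO(\gamma^{-2}))$ useful responses at accuracy $\gamma$. A class with $p=2$ can already elicit that many, and a larger class costs nothing more until its own complexity takes over at $p=3$.

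\section{Conclusion and Future Directions}

A smoothly coupled concave adversary is statistically almost free, while a Lipschitz one costs an additive $(m/n)^{1/3}$ in the worst case. Some questions remain. We have not optimized the logarithmic factors or the dependence on $L$. Theorem~\ref{thm:char} covers scalar predictions, and Theorem~\ref{thm:ncsc} covers linear predictors. Finally, Theorem~\ref{thm:lowerlin}(b) concerns estimating the whole gradient field. It leaves open whether one stationary point of a Lipschitz generalized linear minimax problem can be found at a rate faster than $n^{-1/6}$.

\appendix

\section{Additional Definitions and Tools}

For a bounded subset $A$ of a Euclidean space, let $W(A)=\E\sup_{a\in A}\ip ga$, where $g$ is standard Gaussian. Nets of a set are taken inside that set. The ball $\B^m$ has an $r$-net of size at most $(3/r)^m$ for $r\le1$. A concave $1$-Lipschitz function on $\cY$ extends to one on $\R^{d'}$, and supergradients refer to this extension, so their norms are at most $1$. We use the following known results. For (T1)--(T4), see \citet[Chapters 3, 4 and 12]{lt} and \citet[Chapters 7 and 8]{hdp}.

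\begin{enumerate}
\item[(T1)] \emph{Sudakov--Fernique.} If $\psi$ is $M$-Lipschitz on $A$, then $W(\psi(A))\le M\,W(A)$.
\item[(T2)] \emph{Sudakov and Dudley.} The set $A$ has an $r$-net of log-size at most $CW(A)^2/r^2$. If $A\subseteq[-1,1]^N$ has $t\sqrt N$-nets of log-size $H(t)$, then $W(A)/N\le C\big(\epsilon+N^{-1/2}\int_\epsilon^1\sqrt{H(t)}\,dt\big)$ for $\epsilon\in(0,1]$.
\item[(T3)] \emph{Vector sums.} For vectors $b_i$ and independent random signs or standard Gaussians $\varepsilon_i$, the variable $\|\sum_i\varepsilon_ib_i\|$ has sub-Gaussian norm at most $C(\sum_i\|b_i\|^2)^{1/2}$. The maximum of $k$ variables of sub-Gaussian norm at most $s$ has mean at most $Cs\sqrt{\log(2k)}$.
\item[(T4)] \emph{Talagrand's comparison theorem.} If each $X_a-X_{a'}$ has sub-Gaussian norm at most $M\|a-a'\|$, then $\E\sup_{a\in A}|X_a-X_{a_0}|\le CM\,W(A)$ for any $a_0\in A$.
\item[(T5)] \citep{vitale} $\E\exp\sup_{a\in A}\big(\ip ga-\frac12\|a\|^2\big)\le\exp W(A)$.
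\item[(T6)] \citep{mv} There is a universal $c_0\in(0,1]$ such that, for every probability measure $P$ and $t\in(0,1]$, a class $\cH\subseteq[-1,1]^{\mathcal A}$ has a $t$-net in $L_2(P)$ of log-size at most $C\fat_{c_0t}\log(2/t)$.
\item[(T7)] \citep{pav} If $\varphi$ is convex with $L$-Lipschitz gradient on an open convex set, then $\ip{\nabla\varphi(y)-\nabla\varphi(y')}{y-y'}\ge\frac1L\|\nabla\varphi(y)-\nabla\varphi(y')\|^2$ there. By continuity this extends to the closure.
\end{enumerate}

\section{Chaining of Certificates}\label{app:chain}

Assumption~\ref{as:main} is in force from now on. Let $N=2n$, draw $\xi_1,\dots,\xi_N$ independently from $\mathcal D$, and let $\sigma\in\{\pm1\}^n$ be independent uniform signs. For an $N$-tuple $v$ of numbers or vectors, put
\[
\bar Pv=\frac1N\sum_{i=1}^Nv_i,\qquad
\nu(v)=\frac1N\sum_{i=1}^n\sigma_i(v_i-v_{n+i}),\qquad
P_\sigma v=\bar Pv+\nu(v),\qquad
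\|v\|_N^2=\frac1N\sum_{i=1}^N\|v_i\|^2.
\]
Thus $P_\sigma$ and $P_{-\sigma}$ average over complementary halves, which are two independent samples of size $n$. Let
\[
U=\{(h(\xi_i))_{i\le N}:h\in\cH\},\qquad w(A)=W(A)/N.
\]
Splitting the sum into two halves gives $\E w(U)\le\Gn$. Write $\ell_i=\ell(\cdot,\cdot;\xi_i)$. For a tuple $u\in(\B^m)^N$, define
\[
\ell(u,y)=(\ell_i(u_i,y))_{i\le N},\quad
\bar F(u,y)=\bar P\ell(u,y),\quad
\bar\Phi(u)=\max_{y\in\cY}\bar F(u,y),\quad
\Phi_\sigma(u)=\max_{y\in\cY}P_\sigma\ell(u,y).
\]
Finally, let $\Delta=\E_\sigma\sup_{u\in U}(\Phi_\sigma(u)-\bar\Phi(u))_+$.

\begin{lemma}[One-Sided Symmetrization]\label{lem:sym}
$\cE_n\le4\,\E\Delta+2/\sqrt n$.
\end{lemma}

\begin{proof}
Fix $h$. Jensen's inequality gives $\E\Phi_S(h)\ge\Phi(h)$. Projected online gradient ascent on the functions $\ell(h(\xi_t),\cdot;\xi_t)$, $t\le n$, with stepsize $2/\sqrt n$ has regret at most $2\sqrt n$ \citep{zinkevich}. Its iterate $y_t$ is independent of $\xi_t$, so
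\[
\E\Phi_S(h)\le\frac1n\sum_{t=1}^n\E F(h,y_t)+\frac2{\sqrt n}\le\Phi(h)+\frac2{\sqrt n}.
\]
By Jensen's inequality again, $\cE_n\le\E\sup_u|\Phi_\sigma(u)-\Phi_{-\sigma}(u)|+2/\sqrt n$.

Put $a=\Phi_\sigma(u)-\bar\Phi(u)$ and $b=\Phi_{-\sigma}(u)-\bar\Phi(u)$. Since $\bar P=\frac12(P_\sigma+P_{-\sigma})$, we have $a+b\ge0$. Hence $|a-b|\le2\max\{a,b\}\le2a_++2b_+$. The claim follows because $\sigma$ and $-\sigma$ have the same law.
\end{proof}

We now condition on $\xi_1,\dots,\xi_N$. All sets below may depend on these points, but not on $\sigma$. We say that $A\subseteq\R^N$ has \emph{size} $(E,\omega)$ if it is a union of at most $e^E$ sets $A'$, each with $w(A')\le\omega$. For $a\in\R^N$, $|a|$ is the coordinatewise absolute value.

\begin{lemma}[Offset Inequality]\label{lem:offset}
If $A\subseteq[-10,10]^N$ has size $(E,\omega)$ and $\alpha\in(0,1]$, then
\[
\E_\sigma\sup_{a\in A}\big(\nu(a)-\alpha P_\sigma|a|\big)_+\le C\Big(\omega+\frac{E+1}{\alpha n}\Big).
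\]
\end{lemma}

\begin{proof}
Add $\{0\}$ as one more piece of $A$, so that the positive part can be dropped. For $a\in A$, let $\psi=a-\alpha|a|$ and $q=(\psi_i-\psi_{n+i})_{i\le n}$. The map $a\mapsto q$ is $\sqrt8$-Lipschitz, and $\|q\|^2\le8\|a\|^2\le80N\bar P|a|$. Therefore
\[
\nu(a)-\alpha P_\sigma|a|=\nu(\psi)-\alpha\bar P|a|\le\frac1N\Big(\ip\sigma q-\frac\alpha{80}\|q\|^2\Big).
\]
Realize $\sigma$ as the sign vector of a standard Gaussian $g$, so that $\sigma=\sqrt{\pi/2}\,\E[g\mid\sigma]$. Set $t=\frac\alpha{40}\sqrt{2/\pi}$. By Jensen's inequality, the quantity to be bounded is at most
\[
\frac{\sqrt{\pi/2}}N\,\E\max_kX_k,\qquad X_k=\sup_{q\in Q_k}\Big(\ip gq-\frac t2\|q\|^2\Big),
\]
where $Q_k$ is the image of the $k$th piece. By (T5) applied to $tQ_k$, and then (T1), $\E e^{tX_k}\le e^{tW(Q_k)}\le e^{3tN\omega}$. Hence
\[
\E\max_kX_k\le\frac1t\log\sum_k\E e^{tX_k}\le3N\omega+\frac{E+1}t.\qedhere
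\]
\end{proof}

\begin{definition}[Certificate Family]
A set $\cC\subseteq[-5,5]^N$ is an \emph{$\eta$-certificate family} if for every $u\in U$ and $y\in\cY$ there is $c\in\cC$, called a certificate for $(u,y)$, with
\[
c_i\ge\ell_i(u_i,y)\ \text{ for all }i\le N,\qquad\text{and}\qquad\bar Pc\le\bar\Phi(u)+\eta.
\]
\end{definition}

\begin{proposition}[Chaining of Certificates]\label{prop:chain}
Let $\epsilon\in(0,1]$ and $K\ge1$. Suppose that for every $\eta\in[\epsilon,1]$ there is an $\eta$-certificate family of size $(K/\eta,\omega)$. Then
\[
\Delta\le C\log\frac2\epsilon\cdot\Big(\epsilon+\omega+\frac K{\epsilon n}\Big).
\]
\end{proposition}

\begin{proof}
Let $\eta_j=2^{1-j}$, and let $J\ge1$ be the largest index with $\eta_J\ge\epsilon$. For $1\le j\le J$, let $\cC_j$ be the given $\eta_j$-certificate family. Let $\cC_0$ consist of the all-ones vector, which is a certificate of accuracy $\eta_0=2$ for every pair. Put $\alpha_j=\eta_J/(8\eta_j)$, so that $\sum_{j=1}^J\alpha_j\le\frac14$, and define
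\[
Z_j=\sup_{a\in\cC_j-\cC_{j-1}}\big(\nu(a)-\alpha_jP_\sigma|a|\big)_+.
\]
The difference set has size $(2K/\eta_j,2\omega)$, so Lemma~\ref{lem:offset} gives
\begin{equation}\label{eq:Z}
\E_\sigma Z_j\le C\Big(\omega+\frac K{\epsilon n}\Big).
\end{equation}

Fix $\sigma$ and $u\in U$ with $\Phi_\sigma(u)\ge\bar\Phi(u)$. Let $y$ attain $\Phi_\sigma(u)$ and write $v=\ell(u,y)$. Choose certificates $c^j\in\cC_j$ for $(u,y)$, and let $D_j=\nu(c^j)$. Then $D_0=0$, so $D\triangleq\max_{0\le j\le J}D_j\ge0$. The two properties of a certificate give
\begin{equation}\label{eq:key}
0\le P_\sigma|c^j-v|=P_\sigma(c^j-v)=D_j+\bar Pc^j-\Phi_\sigma(u)\le D_j+\eta_j-\big(\Phi_\sigma(u)-\bar\Phi(u)\big).
\end{equation}
In particular $P_\sigma|c^j-v|\le D+\eta_j$, and so $P_\sigma|c^j-c^{j-1}|\le2D+3\eta_j$. By the definition of $Z_j$,
\[
D_j-D_{j-1}\le\alpha_j(2D+3\eta_j)+Z_j.
\]
The right sides are nonnegative, so summing them gives $D\le\frac12D+\frac38J\eta_J+\sum_{j=1}^JZ_j$. Using \eqref{eq:key} with $j=J$, we conclude that
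\[
\Phi_\sigma(u)-\bar\Phi(u)\le D+\eta_J\le2J\eta_J+2\sum_{j=1}^JZ_j.
\]
The right side does not depend on $u$. Take expectations and use \eqref{eq:Z}, $\eta_J<2\epsilon$ and $J\le\log_2(2/\epsilon)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:smooth} and~\ref{thm:lip}}\label{app:main}

We begin with the Lipschitz case.

\begin{lemma}[Perceptron Certificates]\label{lem:perc}
For $\eta\in(0,1]$ there is an $\eta$-certificate family of size $\big(Cm\eta^{-2}\log(2n/\eta),\ w(U)\big)$.
\end{lemma}

\begin{proof}
Let $Q$ be an $\eta/4$-net of $\B^m$ with $|Q|\le(12/\eta)^m$. Fix $y_1\in\cY$. For every $i\le N$, $q\in Q$ and $y'\in\cY$, fix a supergradient $\pi_i(q,y')$ of $\ell_i(q,\cdot)$ at $y'$.

Given $(u,y)$, round each $u_i$ to a nearest point $\tilde u_i\in Q$. As long as some index $i$ satisfies $\ell_i(\tilde u_i,y_t)<\ell_i(\tilde u_i,y)-\eta/2$, pick one, put $\pi=\pi_i(\tilde u_i,y_t)$, and let $y_{t+1}$ be the projection of $y_t+\frac\eta2\pi$ onto $\cY$. Concavity gives $\ip\pi{y-y_t}>\eta/2$, so
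\[
\|y_{t+1}-y\|^2\le\|y_t-y\|^2-\eta\ip\pi{y-y_t}+\frac{\eta^2}4\le\|y_t-y\|^2-\frac{\eta^2}4.
\]
The process therefore stops after at most $16/\eta^2$ updates. Undoing the rounding, its last point $y'$ satisfies $\ell_i(u_i,y')\ge\ell_i(u_i,y)-\eta$ for all $i$. Since also $\bar F(u,y')\le\bar\Phi(u)$, the vector $(\ell_i(u_i,y')+\eta)_i$ is a certificate for $(u,y)$.

The point $y'$ is determined by the list of pairs $(i,\tilde u_i)$ used in the updates. Hence it takes at most $(N|Q|+1)^{16/\eta^2}$ values. For each value, the set $\{(\ell_i(u_i,y')+\eta)_i:u\in U\}$ has $w$ at most $w(U)$ by (T1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $\epsilon=(m\log n/n)^{1/3}$. Since $\cE_n\le2$, we may assume $\epsilon\le1$. By Lemma~\ref{lem:perc}, Proposition~\ref{prop:chain} applies with $K=Cm\log n/\epsilon$ and $\omega=w(U)$. It gives $\Delta\le C(w(U)+\epsilon)\log n$. Take expectations and apply Lemma~\ref{lem:sym}.
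\end{proof}

For smooth coupling, put $R=\sqrt N\,w(U)+\sqrt m$.

\begin{lemma}[Few Dual Points Suffice]\label{lem:few}
Let Assumption~\ref{as:smooth} hold. For every integer $T\ge1$ there are a $T^{-1/2}$-net $U_T$ of $U$ in $\|\cdot\|_N$ and a set $\cY_T\subseteq\cY$ such that
\[
\log|U_T|+\log|\cY_T|\le CR^2T\log(2nT),
\]
and for every $u\in U$ and $y\in\cY$ some $y'\in\cY_T$ satisfies
\begin{equation}\label{eq:vi}
\ip{\nabla_y\bar F(u,y')}{y-y'}\le\frac{5L}T.
\end{equation}
\end{lemma}

\begin{proof}
By (T2), there is such a net with $\log|U_T|\le CNw(U)^2T$. Let $Q$ be a $1/T$-net of $\B^m$ with $|Q|\le(3T)^m$. For each $u'\in U_T$ and each list $(i_t,q_t)_{t\le T}$ with $i_t\le N$ and $q_t\in Q$, start from $z_1=0$ and define
\begin{align*}
y_t&=\argmax_{y'\in\cY}\Big\{\bar F(u',y')-\frac L2\|y'-z_t\|^2\Big\},\\
\delta_t&=\nabla_y\ell_{i_t}(q_t,y_t)-\nabla_y\ell_{i_t}(u'_{i_t},y_t),\qquad z_{t+1}=y_t+\delta_t/L.
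\end{align*}
Let $\cY_T$ consist of all points $y_t$, $t\le T$, obtained in this way. Then $|\cY_T|\le T|U_T|(N|Q|)^T$, which gives the size bound.

For any $y\in\cY$, the optimality condition for $y_t$ and the definition of $z_{t+1}$ give
\begin{align*}
\ip{\nabla_y\bar F(u',y_t)}{y-y_t}&\le L\ip{y_t-z_t}{y-y_t}\le\frac L2\big(\|y-z_t\|^2-\|y-y_t\|^2\big),\\
\ip{\delta_t}{y-y_t}&=\frac L2\big(\|y-y_t\|^2-\|y-z_{t+1}\|^2\big)+\frac{\|\delta_t\|^2}{2L}.
\end{align*}
Adding these and summing over $t$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ip{\nabla_y\bar F(u',y_t)+\delta_t}{y-y_t}\le\frac L2+\frac1{2L}\sum_{t=1}^T\|\delta_t\|^2.
\end{equation}

Now fix $(u,y)$. Let $u'\in U_T$ be nearest to $u$ and let $\tilde u_i\in Q$ be nearest to $u_i$, so that $\|\tilde u-u'\|_N\le2/\sqrt T$. Draw the indices $i_t$ independently and uniformly, and set $q_t=\tilde u_{i_t}$. The point $y_t$ depends only on $i_1,\dots,i_{t-1}$. Conditionally on these indices, $\nabla_y\bar F(u',y_t)+\delta_t$ has mean $\nabla_y\bar F(\tilde u,y_t)$, and $\|\delta_t\|^2$ has mean at most $L^2\|\tilde u-u'\|_N^2\le4L^2/T$. So \eqref{eq:regret} yields
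\[
\E\sum_{t=1}^T\ip{\nabla_y\bar F(\tilde u,y_t)}{y-y_t}\le\frac{5L}2.
\]
For some realization, some term is at most $5L/(2T)$. Replacing $\tilde u$ by $u$ changes that term by at most $2L/T$, which proves \eqref{eq:vi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We may assume $L\le\sqrt n$. For $\eta\in[n^{-1/2},1]$, let $T=\lceil5L/\eta\rceil\le6n$. Consider the vectors
\[
c_i=\ell_i(u_i,y')+\ip{\nabla_y\ell_i(u_i,y')}{y-y'},\qquad u\in U,\ y\in\cY,\ y'\in\cY_T.
\]
They lie in $[-3,3]^N$, and concavity gives $c_i\ge\ell_i(u_i,y)$. When $y'$ satisfies \eqref{eq:vi}, we also have $\bar Pc\le\bar\Phi(u)+\eta$. So these vectors form an $\eta$-certificate family.

Split the family according to $y'$. For fixed $y'$, let $X_u=\|\sum_ig_i\nabla_y\ell_i(u_i,y')\|$ with independent scalar standard Gaussians $g_i$. By (T1), the corresponding piece has $W$ at most $W(U)+2\,\E\sup_uX_u$. Each $X_u$ has mean at most $\sqrt N$. By the triangle inequality and (T3), $X_u-X_{u'}$ has sub-Gaussian norm at most $CL\|u-u'\|$. Hence (T4) gives $\E\sup_uX_u\le\sqrt N+CL\,W(U)$.

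The family thus has size $(K/\eta,\omega)$ with $K=CLR^2\log n\ge1$ and $\omega=CLR/\sqrt n$. Put $\epsilon=\sqrt{K/n}$. If $\epsilon\le1$, Proposition~\ref{prop:chain} gives
\[
\Delta\le\frac{CLR}{\sqrt n}\log^{3/2}n.
\]
If $\epsilon>1$, the same bound follows from $\Delta\le2$. Since $\E R/\sqrt n\le\sqrt2\,\Gn+\sqrt{m/n}$, Lemma~\ref{lem:sym} completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:ncc} and~\ref{thm:ncsc}}\label{app:stat}

\begin{proof}[Proof of Theorem~\ref{thm:ncc}]
Fix $x$, and let $\hat x$ and $\hat x_S$ be the minimizers defining $\Phi^\lambda(x)$ and $\Phi_S^\lambda(x)$. Both objectives are $\rho$-strongly convex. Adding their quadratic growth inequalities gives
\[
\rho\|\hat x-\hat x_S\|^2\le(\Phi-\Phi_S)(\hat x_S)-(\Phi-\Phi_S)(\hat x)\le2\sup_{\cX}|\Phi_S-\Phi|.
\]
The envelope gradients differ by $2\rho\|\hat x-\hat x_S\|$, so Jensen's inequality gives the first claim. The others follow from \eqref{eq:linear}, Theorems~\ref{thm:smooth} and~\ref{thm:lip}, and $\cE_n\le2$.
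\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ncsc}]
Let $P,P'$ be two laws of $\xi$, with primal functions $\Phi_P,\Phi_{P'}$ and best responses $y,y'$ at $x$. Strong concavity and the two optimality conditions give
\[
\mu\|y'-y\|^2\le\ip{P'\nabla_yf(x,y)}{y'-y}\le\ip{(P'-P)\nabla_yf(x,y)}{y'-y},
\]
as in \citet[Appendix D]{source}. By Danskin's theorem and smoothness, it follows that
\begin{equation}\label{eq:perturb}
\|\nabla\Phi_{P'}(x)-\nabla\Phi_P(x)\|\le\|(P'-P)\nabla_xf(x,y)\|+\kappa\|(P'-P)\nabla_yf(x,y)\|.
\end{equation}
Taking $P=\mathcal D$ shows that $\|\E\nabla\Phi_S(x)-\nabla\Phi(x)\|\le(1+\kappa)/\sqrt n$ for each $x$. Introduce a ghost sample by Jensen's inequality, and apply \eqref{eq:perturb} with $P=\bar P$ and $P'=P_{\pm\sigma}$. This gives
\begin{equation}\label{eq:scsym}
\E\sup_x\|\nabla\Phi_S(x)-\nabla\Phi(x)\|\le\frac{1+\kappa}{\sqrt n}+2\,\E\sup_{u\in U}\|\nu(\Gamma^{\rm p}(u,\bar y_u))\|+2\kappa\,\E\sup_{u\in U}\|\nu(\Gamma^{\rm d}(u,\bar y_u))\|.
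\end{equation}
Here $\bar y_u$ maximizes $\bar F(u,\cdot)$, and
\[
\Gamma^{\rm p}(u,y)=\big(A(\xi_i)^\top\nabla_u\ell_i(u_i,y)\big)_{i\le N},\qquad
\Gamma^{\rm d}(u,y)=\big(\nabla_y\ell_i(u_i,y)\big)_{i\le N}.
\]

Condition on the pooled sample. By \eqref{eq:linear} for $N$ points, $R\le2\sqrt m$. Apply Lemma~\ref{lem:few} with $y=\bar y_u$ to get $y'\in\cY_T$, and let $b=\Gamma^{\rm d}(u,y')-\Gamma^{\rm d}(u,\bar y_u)$. Optimality gives $\ip{\nabla_y\bar F(u,\bar y_u)}{\bar y_u-y'}\ge0$, so
\[
\frac1N\sum_{i=1}^N\ip{b_i}{\bar y_u-y'}\le\frac{5L}T.
\]
Each summand is at least $\mu\|\bar y_u-y'\|^2$ by strong concavity, and at least $\|b_i\|^2/L$ by (T7). Therefore $\|\bar y_u-y'\|\le\sqrt{5\kappa/T}$ and $\|b\|_N\le L\sqrt{5/T}$. With $u'\in U_T$ nearest to $u$, we obtain
\[
\|\Gamma^{\rm d}(u,\bar y_u)-\Gamma^{\rm d}(u',y')\|_N\le\frac{4L}{\sqrt T},\qquad
\|\Gamma^{\rm p}(u,\bar y_u)-\Gamma^{\rm p}(u',y')\|_N\le\frac{4L\sqrt\kappa}{\sqrt T}.
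\]
There are at most $\exp(CmT\log(2nT))$ pairs $(u',y')$.

Use these approximations with $T=4^j$ for $0\le j\le J=\lceil\log_4N\rceil$. They express $\Gamma^{\rm d}(u,\bar y_u)$ as a telescoping sum $a^0+\dots+a^J$ plus a remainder. Here $\|a^0\|_N\le1$, $\|a^j\|_N\le12L2^{-j}$, and $a^j$ ranges over a set of log-size at most $Cm4^j\log n$. By (T3), $\|\nu(a)\|$ has sub-Gaussian norm at most $C\|a\|_N/\sqrt n$. So each level contributes at most $CL\sqrt{m\log n/n}$ to the expected supremum. The remainder contributes at most $4L/\sqrt N$, because $\|\nu(a)\|\le\|a\|_N$. Hence
\[
\E_\sigma\sup_u\|\nu(\Gamma^{\rm d}(u,\bar y_u))\|\le CL\sqrt{m/n}\,\log^{3/2}n.
\]
The same argument bounds the term with $\Gamma^{\rm p}$ by $\sqrt\kappa$ times this quantity. Substituting both into \eqref{eq:scsym} and using $\kappa\ge1$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

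The inequality $\mathcal M_n\le2\,\mathcal U_n$ follows from \eqref{eq:decomp}, applied to arbitrarily accurate minimizers of $\Phi_S$.

\subsection{Upper Bound}

Let $H(t)$ be the log-size of a smallest $t$-net of $U$ in $\|\cdot\|_N$.

\begin{lemma}[Tangent Certificates]\label{lem:tangent}
For $\eta\in(0,1]$ there is an $\eta$-certificate family of size $\big(H(\eta/2),\ w(U)+N^{-1/2}\big)$.
\end{lemma}

\begin{proof}
For each $u'$ in a smallest $\eta/2$-net, fix a maximizer $y'$ of $\bar F(u',\cdot)$. By the optimality condition and the sum rule, there are supergradients $\pi_i$ of $\ell_i(u_i',\cdot)$ at $y'$ with $\ip{\bar P\pi}{y-y'}\le0$ for all $y\in\cY$. Consider
\[
c_i=\ell_i(u_i',y')+\ip{\pi_i}{y-y'}+\|u_i-u_i'\|,\qquad u\in U,\ y\in\cY.
\]
Then $|c_i|\le5$ and $c_i\ge\ell_i(u_i,y)$. If $u'$ is the net point nearest to $u$, then $\bar Pc\le\bar\Phi(u')+\eta/2\le\bar\Phi(u)+\eta$. For fixed $u'$, the first term is constant. The second contributes at most $\frac1N\E\|\sum_ig_i\pi_i\|\le N^{-1/2}$ to $w$, and the third at most $w(U)$ by (T1).
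\end{proof}

Let $\epsilon=4r_n/c_0$, with $c_0$ from (T6). We may assume $\epsilon\le1$. The definition of $r_n$ implies that $V(\gamma)\le nr_n^2$ whenever $r_n<\gamma\le1$. For $t\in[\epsilon,1]$, (T6) therefore gives $t^2H(t)\le Cnr_n^2\log n$, and then (T2) gives
\[
w(U)\le Cr_n\log^{3/2}n.
\]
For $\eta\in[\epsilon,1]$, put $\gamma=c_0\eta/2>r_n$, and take whichever of the families in Lemmas~\ref{lem:perc} and~\ref{lem:tangent} has fewer pieces. The logarithm $E(\eta)$ of its number of pieces satisfies
\[
\eta E(\eta)\le C\log n\cdot\min\{\gamma\,\fat_\gamma,\ 1/\gamma\}\le Cnr_n^2\log n.
\]
Proposition~\ref{prop:chain} applies with $K=Cnr_n^2\log n$ and $\omega=Cr_n\log^{3/2}n$. It gives $\Delta\le Cr_n\log^{5/2}n$ for every pooled sample, and Lemma~\ref{lem:sym} yields the bound on $\mathcal U_n$.\qed

\subsection{Lower Bound}

Let $\clip$ denote coordinatewise truncation to $[-1,1]$. All losses below are set to zero at inputs outside the support of the hard distributions. We first recall the classical bound, which needs no adversary.

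\begin{lemma}\label{lem:classical}
If $1\le k\le\fat_\gamma$ is an integer, then $\mathcal M_n\ge c\gamma\min\{1,\sqrt{k/n}\}$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_k$ be shattered with thresholds $s_j$, and put $\delta=\frac14\min\{1,\sqrt{k/n}\}$. For $\theta\in\{\pm1\}^k$, a sample is $(a_j,b)$, where $j$ is uniform and $b$ is a sign of conditional mean $\delta\theta_j$. Use the loss $-\gamma b\,\clip((u-s_j)/\gamma)$. The excess risk of any function $h$ is at least $\frac{\gamma\delta}k\#\{j:\theta_j(h(a_j)-s_j)\le0\}$.

Flipping one $\theta_j$ changes the law of $S$ by Kullback--Leibler divergence at most $4n\delta^2/k\le\frac14$. By Pinsker's inequality, the total variation distance is less than $\frac12$. So for uniform $\theta$, any learner gets each sign wrong with probability at least $\frac14$, and its expected excess risk is at least $\gamma\delta/4$.
\end{proof}

\paragraph{A hidden cap}
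Let $M\ge24$ be an integer and $\gamma\in(0,1]$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{\pm1\}^M$. A greedy choice thus gives $\Theta\subseteq\{\pm1\}^M$ with $|\Theta|\ge e^{M/8}$ and $\ip\theta{\theta'}\le M/2$ for distinct elements. Define
\[
\phi_\theta(z)=\Big(\frac{\ip\theta z}M-\frac34\Big)_+\in\Big[0,\frac14\Big],\qquad z\in[-1,1]^M.
\]
For distinct $\theta,\theta'$ we have $\ip{\theta+\theta'}z\le\|\theta+\theta'\|_1=M+\ip\theta{\theta'}\le3M/2$. So at each $z$, at most one $\phi_\theta$ is nonzero. Put
\[
\delta=\min\Big\{\frac\gamma2,\ \frac1{12}\sqrt{\frac{\gamma M}n}\Big\}.
\]
For a hidden $\theta^*\in\Theta$, let $b=(b_\theta)_{\theta\in\Theta}$ have independent Bernoulli coordinates with means
\[
p_\theta=\gamma/2+\delta\,\mathbf 1\{\theta=\theta^*\}\le\gamma.
\]
Its Kullback--Leibler divergence from the law with all means $\gamma/2$ is at most the $\chi^2$-divergence, which is at most $4\delta^2/\gamma$. For uniform $\theta^*$, the mutual information between $\theta^*$ and $n$ copies of $b$ is therefore at most $M/36$. By Fano's inequality, every estimator satisfies
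\begin{equation}\label{eq:fano}
\mathbb P(\hat\theta=\theta^*)\le\frac{M/36+\log2}{M/8}\le\frac12.
\end{equation}
We also note that, for every $\theta\in\Theta$,
\begin{equation}\label{eq:vertex}
\max_{z\in[-1,1]^M}\Big\{\frac\gamma M\ip\theta z-\sum_{\theta'\in\Theta}p_{\theta'}\phi_{\theta'}(z)\Big\}=\gamma-\frac{p_\theta}4.
\end{equation}
Indeed, with $t=\ip\theta z/M\le1$, the objective is at most $\gamma t-p_\theta(t-\frac34)_+$. This is nondecreasing in $t$, and its value at $t=1$ is attained by $z=\theta$.

The next lemma allows any $m$, for use in Appendix~\ref{app:lowerlin}.

\begin{lemma}[Price of the Adversary]\label{lem:price}
Let $M=km\ge24$ and $0<\gamma\le k^{-1/2}$. Suppose there are inputs $a_1,\dots,a_k$ and vectors $s_1,\dots,s_k\in\R^m$ such that, for each $\theta\in\{\pm1\}^{k\times m}$, some $h\in\cH$ satisfies $\theta_{jl}(h(a_j)-s_j)_l\ge\gamma/\sqrt m$ for all $j,l$. Then there is a pair $(\cY,\ell)$ satisfying Assumption~\ref{as:main} for which every learner has expected excess primal risk at least $\delta/24$ under some distribution.
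\end{lemma}

\begin{proof}
Let $\cY=\{z/\sqrt M:z\in[-1,1]^M\}$, and split $z$ into blocks $z_1,\dots,z_k\in\R^m$. A sample is $(a_j,b)$, with $j$ uniform and $b$ drawn independently as above. Put $v_j(u)=\clip(\sqrt m(u-s_j)/\gamma)$ and
\[
\ell(u,y;a_j,b)=\frac13\Big[\frac\gamma m\big(\ip{v_j(u)}{z_j}-\|v_j(u)\|_1\big)-\sum_{\theta\in\Theta}b_\theta\phi_\theta(z)\Big].
\]
The first term in brackets is bounded by $2$, is $2$-Lipschitz in $u$, and is affine and $\gamma\sqrt k$-Lipschitz in $y$. The sum equals $\max_\theta b_\theta\phi_\theta(z)$, so it is convex and $1$-Lipschitz in $y$. Thus Assumption~\ref{as:main} holds.

For any function $h$, let $v=(v_j(h(a_j)))_{j\le k}$. Then
\[
3\Phi(h)=\max_{z\in[-1,1]^M}\Big\{\frac\gamma M\big(\ip vz-\|v\|_1\big)-\sum_{\theta\in\Theta}p_\theta\phi_\theta(z)\Big\}.
\]
Some $h\in\cH$ has $v=\theta^*$, and for it \eqref{eq:vertex} gives $3\Phi(h)=-p_{\theta^*}/4$.

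For the learner's output $\hat h$, let $\hat z\in\{\pm1\}^M$ be a sign vector of its $v$. Substituting $z=\hat z$ gives $3\Phi(\hat h)\ge-\sum_\theta p_\theta\phi_\theta(\hat z)$. This is always at least $-p_{\theta^*}/4$, and it is at least $-\gamma/8=-p_{\theta^*}/4+\delta/4$ when $\phi_{\theta^*}(\hat z)=0$. If $\phi_{\theta^*}(\hat z)>0$, then $\hat z$ identifies $\theta^*$. By \eqref{eq:fano}, this has probability at most $\frac12$ for uniform $\theta^*$. So the average excess risk is at least $\frac12\cdot\frac\delta{12}$.
\end{proof}

We now prove the lower bound in Theorem~\ref{thm:char}. Lemma~\ref{lem:classical} with $k=1$ gives $\mathcal M_n\ge c\gamma_0/\sqrt n$. Fix $\gamma\in(0,1]$ and let $k=\min\{\fat_\gamma,\lfloor\gamma^{-2}\rfloor\}$. Then $V(\gamma)\le\gamma^2\fat_\gamma+2\gamma k$, so
\[
\min\Big\{\gamma,\sqrt{V(\gamma)/n}\Big\}\le\gamma\min\Big\{1,\sqrt{\fat_\gamma/n}\Big\}+\min\Big\{\gamma,\sqrt{2\gamma k/n}\Big\}.
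\]
The first term is at most $C\mathcal M_n$ by Lemma~\ref{lem:classical}. The second is at most $C\mathcal M_n$ by Lemma~\ref{lem:price} if $k\ge24$, and at most $C/\sqrt n$ otherwise. Hence $r_n\le C\mathcal M_n/\gamma_0$.\qed

\section{Proof of Theorem~\ref{thm:lowerlin}}\label{app:lowerlin}

Let $k=\lceil(n/m)^{2/3}\rceil$, $\gamma=k^{-1/2}$ and $M=km$. Then $M\ge n^{2/3}\ge24$. Also $\gamma M/n\ge\gamma^2$, so the hidden cap construction has
\begin{equation}\label{eq:delta}
\delta\ge\gamma/12\ge c(m/n)^{1/3}.
\end{equation}

\paragraph{Part (a)}
Take $\cX=\B^M$, and let the input $a_j$ be the matrix that extracts the $j$th block of $m$ coordinates. The points $x=\theta/\sqrt M$ verify the hypothesis of Lemma~\ref{lem:price} with $s_j=0$. The claim follows from \eqref{eq:delta}.

\paragraph{Part (b), smooth cases}
Take $\cX=\cY=[-1,1]$, $h_x(\xi)=x$ and
\[
\ell(u,y;b)=\frac14\Big[y(\beta u-b)-\frac\alpha2y^2\Big],\qquad\alpha,\beta\in[0,1],
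\]
where $b$ is a sign with mean $\vartheta\in\{0,1/(4\sqrt n)\}$. The two laws of $S$ are within total variation distance $\frac12$. So any estimator of a quantity that differs by $s$ between them has expected error at least $s/8$ under one of them.

For the NC-SC case, take $\beta=1$ and $\alpha=4/\kappa$, so that $\mu=1/\kappa$. Then $|\nabla\Phi(0)|=\frac14\min\{1,\kappa\vartheta/4\}$, which is either $0$ or at least $c\min\{1,\kappa n^{-1/2}\}$.

For the NC-C case, take $\alpha=0$ and $\beta=n^{-1/4}$. Then $\Phi(x)=\frac14|\beta x-\vartheta|$ and $|\nabla\Phi^\lambda(0)|=\min\{\beta/4,2\vartheta/\beta\}$, which is either $0$ or $n^{-1/4}/4$.

\paragraph{Part (b), Lipschitz case}
Here $m=1$ and $M=k$. We turn the hidden gap $\delta$ in value into a gap of order $\sqrt\delta$ in the envelope gradient. Put $\beta=\sqrt\gamma$ and $\Psi_*=\gamma-(\gamma/2+\delta)/4$. The primal variable is $(x_0,x)\in\cX=[-\frac12,\frac12]\times[-\frac\gamma2,\frac\gamma2]^k$, and
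\[
\cY=\Big\{\tfrac12\big(t,z/\sqrt k\big):0\le t\le1,\ z\in[-t,t]^k\Big\}.
\]
The feature vector is the basis vector $e_0$ with probability $\frac12$, and is otherwise uniform on $e_1,\dots,e_k$. The vector $b$ is drawn independently as in Appendix~\ref{app:char}. Define
\begin{align*}
\ell(u,y;e_0,b)&=\tfrac15\,t\,(\beta u-\Psi_*),\\
\ell(u,y;e_j,b)&=\tfrac15\Big[\gamma\,\clip(2u/\gamma)\,z_j-\sum_{\theta\in\Theta}b_\theta\Big(\frac{\ip\theta z}k-\frac{3t}4\Big)_+\Big],\qquad j\ge1.
\end{align*}
As before, at most one term of the sum is nonzero. These functions are bounded by $1$ and concave in $y$, with Lipschitz constants at most $\frac25$ in $u$ and $\frac9{10}$ in $y$. On $\cX$ the truncation is inactive, so $f$ is affine, and hence $1$-weakly convex, in $(x_0,x)$. By homogeneity in $(t,z)$,
\[
\Phi(x_0,x)=\frac1{10}\big(\beta x_0+\Psi(x)-\Psi_*\big)_+,\qquad
\Psi(x)=\max_{z\in[-1,1]^k}\Big\{\frac2k\ip xz-\sum_{\theta\in\Theta}p_\theta\phi_\theta(z)\Big\}.
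\]
The function $\Psi$ is $2\gamma$-Lipschitz, so $\Phi$ is $\frac{3\beta}{10}$-Lipschitz.

Consider the points $o_\theta=(0,\gamma\theta/2)$ for $\theta\in\Theta$. By \eqref{eq:vertex}, $\Psi(\gamma\theta/2)-\Psi_*$ equals $0$ if $\theta=\theta^*$, and equals $\delta/4\ge\beta^2/48$ otherwise. In the first case $o_\theta$ minimizes $\Phi$, so $\nabla\Phi^\lambda(o_{\theta^*})=0$.

In the second case, moving $x_0$ from $0$ to $-s$, where $s=\beta/48$, lowers $\Phi$ by $\beta s/10$. If $\hat o$ is the minimizer defining $\Phi^\lambda(o_\theta)$, then
\[
\frac{3\beta}{10}\|o_\theta-\hat o\|\ge\Phi(o_\theta)-\Phi(\hat o)\ge\Phi(o_\theta)-\Phi^\lambda(o_\theta)\ge\frac{\beta s}{10}-s^2\ge\frac{\beta s}{20}.
\]
Thus $\|\nabla\Phi^\lambda(o_\theta)\|=2\|o_\theta-\hat o\|\ge s/3$ for all $\theta\ne\theta^*$.

An estimate of $\nabla\Phi^\lambda$ with uniform error less than $s/6$ therefore identifies $\theta^*$. By \eqref{eq:fano}, every estimator has expected error at least $s/12$ for some $\theta^*$. Since $s=\sqrt\gamma/48\ge cn^{-1/6}$, the proof is complete.\qed

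\end{document}
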